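\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}

\begin{document}

\title{Periodic averaging for measure functional differential equations with state--dependent delays: counterexamples and a short proof of a corrected principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the periodic averaging principle stated by Mesquita, Oliveira and dos Reis for measure functional differential equations with state--dependent delays. We show that the statement is false as printed, and we give a short proof of a corrected version. The correction adds three hypotheses: a phase space constant is bounded in time, the Lipschitz conditions allow a moving argument, and the explicit time dependence of the delayed time is of order $\e$ within each period. With only the first addition, we obtain a necessary and sufficient condition for an error of order $\e$. The third can be exchanged for a bounded delay or a nondecreasing delayed time, together with a condition on the initial history. The proof rests on one identity over a period and on the classical Gronwall inequality.
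\end{abstract}

\section{Introduction}

The method of averaging replaces a small periodic vector field by its mean, at the cost of an error of order $\e$ over times of order $1/\e$; see \cite{SVM}. For retarded equations we refer to Hale \cite{Hale} and to Lakrib and Sari \cite{LS}. Periodic averaging theorems that allow discontinuous solutions were proved by Mesquita and Slav\'ik \cite{MS} and, for measure functional differential equations, by Federson, Mesquita and Slav\'ik \cite{FMS}.

More recently, Mesquita, Oliveira and dos Reis \cite{MOR} considered state--dependent delays. They compare a solution $x^\e$ of
\begin{equation}\label{orig}
\left\{
\begin{aligned}
x(t)&=x(0)+\e\int_0^t f\big(s,x_{\rho(s,x_s,\e)}\big)\dd h(s)
+\e^2\int_0^t g\big(s,x_{\rho(s,x_s,\e)},\e\big)\dd h(s),\\
x_0&=\phi,
\end{aligned}\right.
\end{equation}
where $x_t(\theta)=x(t+\theta)$ for $\theta\le0$, with a solution $y^\e$ of
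\begin{equation}\label{aver}
y(t)=y(0)+\e\int_0^t f_0\big(y_{\rho(s,y_s,\e)}\big)\dd s,\qquad y_0=\phi,
\end{equation}
where $f_0$ is the mean of $f$. Their main result \cite[Theorem 4.1]{MOR} asserts that, under the hypotheses recalled in Section~\ref{setting}, there is a constant $J$ such that
\begin{equation}\label{goal}
\sup_{t\le L/\e}\|x^\e(t)-y^\e(t)\|\le J\e\qquad\text{for all }\e\in(0,\e_0].
\end{equation}

\emph{That theorem cannot be proved at its stated strength, because it is false.} Section~\ref{counter} gives scalar equations which satisfy all of its hypotheses and for which the left side of \eqref{goal} does not even tend to zero. Our aim is therefore a simple proof of a corrected statement.

In Section~\ref{main} we add three conditions, (D1)--(D3). Each of them supplies a step that is taken for granted in \cite{MOR}. Theorem~\ref{thm} proves \eqref{goal} under these conditions. It also shows that, when only (D1) is added, \eqref{goal} is equivalent to the boundedness of an explicit residual. In Section~\ref{appl} we keep (D1) and (D2) and replace (D3) by a bounded delay or a nondecreasing delayed time, in each case with a condition on $\phi$.

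The argument of \cite{MOR} inserts $y^\e$ into the measure equation. This calls for Stieltjes integrals that mix the two solutions, a Gronwall inequality for such integrals, and three separate sums over periods. We insert $x^\e$ into the averaged equation instead. The two solutions are then compared through $f_0$ alone, so the classical Gronwall inequality suffices, and a single identity takes the place of the three sums. No result of \cite{MOR} is used.

The idea of estimating the residual along the exact solution, period by period, is not ours. For ordinary differential equations it is due to Besjes \cite{Besjes}; see \cite[Section 2.8]{SVM}, and see Artstein \cite{Artstein} for averaging criteria based on comparing integrals. The conditions on the initial history in Section~\ref{appl}, and the splitting of the solution used there, are modeled on the theory of fading memory spaces \cite{HMN}.

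\medskip
\textbf{Preliminaries.}~~A function is \emph{regulated} if it has one--sided limits at every point. Integrals are taken in the Perron--Stieltjes sense. Besides linearity and additivity, we use two standard facts. First, if $h$ is nondecreasing and left--continuous, then
\begin{equation}\label{basic}
\Big\|\int_u^v F\dd h\Big\|\le\big(h(v)-h(u)\big)\sup_{u\le s<v}\|F(s)\|
\end{equation}
whenever the integral exists. This is read off from the Riemann sums, the value $F(v)$ being irrelevant by left continuity. The second is the classical Gronwall inequality: if $\Delta\ge0$ is bounded and measurable on $[0,\ell]$ and $\Delta(t)\le A+B\int_0^t\Delta(s)\dd s$ with $A,B\ge0$, then $\Delta(t)\le Ae^{Bt}$. We write $t^+=\max\{t,0\}$.

\section{The phase space and the original hypotheses}\label{setting}

As in \cite{MOR}, $\B$ is a normed space of regulated functions $(-\infty,0]\to\R^n$ with the following properties.

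\begin{itemize}
\item[(A1)] $\B$ is a Banach space.
\item[(A2)] There are locally bounded $k_1,k_2,k_3\colon[0,\infty)\to(0,\infty)$ such that, whenever $z_0\in\B$ and $z$ is regulated on $[0,\ell]$, we have for $t\in[0,\ell]$ that $z_t\in\B$, $\|z(t)\|\le k_1(t)\|z_t\|_\B$ and
\[
\|z_t\|_\B\le k_2(t)\|z_0\|_\B+k_3(t)\sup_{0\le u\le t}\|z(u)\|.
\]
\item[(A3)] Let $(S(t)\psi)(\theta)$ be $\psi(0)$ for $\theta=0$, $\psi(0^-)$ for $-t\le\theta<0$, and $\psi(t+\theta)$ for $\theta<-t$. Then $S(t)$ maps $\B$ into itself with norm at most $1+k(t)$, where $k\ge0$ is continuous and $k(0)=0$.
\end{itemize}

\begin{example}
For $\gamma\in\R$, let $\B_\gamma$ consist of the regulated functions with
\[
\|\psi\|_\gamma=\sup_{\theta\le0}e^{\gamma\theta}\|\psi(\theta)\|<\infty.
\]
This space is complete, because locally uniform limits of regulated functions are regulated. Splitting the supremum at $\theta=-t$ gives (A2) and (A3) with $k_1=1$, $k_2(t)=e^{-\gamma t}$, $k_3(t)=\max\{1,e^{-\gamma t}\}$ and $k=k_3-1$. The space used in \cite[Example 3.5]{MOR} is $\B_{-1}$.
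\end{example}

Fix $\e_0,L,T>0$ and $\phi\in\B$. By a \emph{path} we mean a function $z\colon(-\infty,\ell]\to\R^n$ with $z_0=\phi$ that is regulated on $[0,\ell]$. A \emph{solution} of \eqref{orig} or \eqref{aver} is a path for which the integrals exist and the equation holds.

Let $h\colon[0,\infty)\to\R$ be nondecreasing and left--continuous. Let $f\colon[0,\infty)\times\B\to\R^n$ and $g\colon[0,\infty)\times\B\times(0,\e_0]\to\R^n$ be bounded in norm by $M$, and let $\rho\colon[0,\infty)\times\B\times(0,\e_0]\to[0,\infty)$. The hypotheses of \cite[Theorem 4.1]{MOR} are listed below. They are required for all $\psi,\eta\in\B$, $t\ge0$, $0\le u\le v$, $\e\in(0,\e_0]$, all paths $z$ and all $a,b\ge0$ in the domain of $z$.

\begin{itemize}
\item[(C1)] $f(\cdot,\psi)$ and $g(\cdot,\psi,\e)$ are integrable with respect to $h$ on $[u,v]$.
\item[(C2)] $f(t+T,\psi)=f(t,\psi)$.
\item[(C3)] $h(t+T)-h(t)=\alpha$, where $\alpha>0$ is a constant.
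\item[(C4)] $\big\|\int_u^v[f(s,\psi)-f(s,\eta)]\dd h(s)\big\|\le C\|\psi-\eta\|_\B\,(h(v)-h(u))$.
\item[(C5)] The mean $f_0(\psi)=\frac1T\int_0^Tf(s,\psi)\dd h(s)$ exists.
\item[(C6)] $\big\|\int_u^v[f(s,z_a)-f(s,z_b)]\dd h(s)\big\|\le C_2|a-b|\,(h(v)-h(u))$.
\item[(C7)] $\rho(t,\psi,\e)\le t$, and $s\mapsto\rho(s,z_s,\e)$ is regulated.
\item[(C8)] $|\rho(t,z_a,\e)-\rho(t,z_b,\e)|\le\e C_3|a-b|$.
\item[(C9)] $|\rho(t,\psi,\e)-\rho(t,\eta,\e)|\le C_4\|\psi-\eta\|_\B$.
\end{itemize}

We take the constants to be independent of the path, which is how they are treated in \cite{MOR}, where they enter $J$. In that paper (C7) also asks that $s\mapsto z_{\rho(s,z_s,\e)}$ be regulated. Our theorems do not need this clause, and the examples of the next section satisfy it.

\section{Failure of the estimate under the original hypotheses}\label{counter}

In this section $n=1$, $h(t)=t$, $L=\e_0=1$ and
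\[
\chi(u)=\min\{|u|,1\},\qquad w(s)=(-1)^{\lfloor s\rfloor}.
\]
In each example $\rho$ depends on $t$ alone and $0\le\rho(t)\le\lfloor t\rfloor$. Both $\rho$ and the $T$--periodic function $f(\cdot,\psi)$ are constant on every interval $[j,j+1)$, $j=0,1,\dots$, and $g$ is constant. Hence \eqref{orig} and \eqref{aver} have unique solutions, which are piecewise linear for $t\ge0$ and are found interval by interval. All hypotheses other than (C4) and (C6) are then immediate. We verify these two in the stronger pointwise form
\begin{equation}\label{pointwise}
\|f(s,\psi)-f(s,\eta)\|\le C\|\psi-\eta\|_\B,\qquad
\|f(s,z_a)-f(s,z_b)\|\le C_2|a-b|.
\end{equation}

\begin{example}[A resonant delay]\label{ex1}
Take $\B=\B_0$, $\phi=0$, $g=0$, $T=2$ and
\[
f(s,\psi)=1+w(s)\int_{-1}^0\chi(\psi(\theta))\dd\theta,\qquad
\rho(t)=\begin{cases}\lfloor t\rfloor,&\lfloor t\rfloor\text{ even},\\ 0,&\lfloor t\rfloor\text{ odd}.\end{cases}
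\]
Since $\chi$ is $1$--Lipschitz with values in $[0,1]$, \eqref{pointwise} holds with $C=C_2=1$. We have $f_0=1$, so $y^\e(t)=\e t$ for $t\ge0$. The slope of $x^\e$ is $\e$ on $[2j+1,2j+2)$, and it is $\e+\e\int_{2j-1}^{2j}\chi(x^\e(u))\dd u$ on $[2j,2j+1)$. In particular $x^\e(t)\ge\e t$. For $\e=1/(2N)$ it follows that
\[
x^\e(2N)-y^\e(2N)\ge\e^2\sum_{j=1}^{N-1}(2j-1)=\frac{(N-1)^2}{4N^2}\longrightarrow\frac14.
\]
Thus \eqref{goal} fails, and \cite[Theorem 4.1]{MOR} is false.
\end{example}

\begin{example}[An unbounded $k_3$]\label{ex2}
Take $\B=\B_{-1}$, $\phi=0$, $g=1$, $T=1$, $\rho(t)=\lfloor t\rfloor$ and
\[
f(s,\psi)=\chi\Big(\int_{-\infty}^0\chi(\psi(\theta))\dd\theta\Big).
\]
We have $|\psi(\theta)-\eta(\theta)|\le e^\theta\|\psi-\eta\|_\B$ and $f(s,z_a)=\chi\big(\int_0^a\chi(z(u))\dd u\big)$, so \eqref{pointwise} holds with $C=C_2=1$. Here $y^\e=0$, while $x^\e(t)\ge\e^2t$. For $\e=1/N$ and $0\le j<N$ this gives $f(s,x^\e_j)\ge\e^2j^2/2$. Therefore
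\[
x^\e(N)-y^\e(N)\ge\sum_{j=0}^{N-1}\frac{j^2}{2N^3}\longrightarrow\frac16.
\]
\end{example}

\begin{example}[A history that is never forgotten]\label{ex3}
Take $\B=\B_0$, $\phi(\theta)=\cos^2(\pi\theta/2)$, $g=0$, $T=2$, $\rho(t)=\lfloor t\rfloor$ and
\[
f(s,\psi)=w(s)\,\chi\Big(\limsup_{j\to\infty,\ j\in\mathbb N}\psi(-2j)\Big).
\]
Every path satisfies $f(s,z_a)=w(s)\cos^2(\pi a/2)$, and \eqref{pointwise} holds with $C=1$ and $C_2=\pi/2$. Since $f_0=0$, we have $y^\e(t)=1$ for $t\ge0$. The slope of $x^\e$ is alternately $\e$ and $0$, so $x^\e(2N)-y^\e(2N)=1/2$ for $\e=1/(2N)$.
\end{example}

\begin{remark}\label{gaps}
These examples point to two steps of the proof in \cite{MOR}. In identity (4.10) there, the definition of $f_0$ is applied to the segment $y_{\rho(s,y_{(i-1)T},\e)}$ as if it were fixed, although it still depends on the integration variable $s$. This step fails in Examples~\ref{ex1} and~\ref{ex3}. Later, $k_3$ is bounded on $[0,L/\e]$ by a constant that is treated as independent of $\e$, although (A2) gives only local boundedness. This step fails in Example~\ref{ex2}. In addition, (C4) and (C6) are stated for fixed arguments but are applied to arguments that move with $s$.
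\end{remark}

\section{Periodic averaging principle}\label{main}

Write $I_i=[iT,(i+1)T)$ for $i=0,1,\dots$. The following conditions address the three points raised in Remark~\ref{gaps}.

\begin{itemize}
\item[(D1)] $\kappa=\sup_{t\ge0}k_3(t)$ is finite.
\item[(D2)] One argument in (C4) and (C6) may move. Precisely, let $z$ be a path on $(-\infty,\ell]$, let $a\colon[u,v]\to[0,\ell]$ be regulated and let $b\in[0,\ell]$. If $\int_u^v[f(s,z_{a(s)})-f(s,z_b)]\dd h(s)$ exists, then its norm is at most
\[
\big(h(v)-h(u)\big)\min\Big\{C\sup_{u\le s<v}\|z_{a(s)}-z_b\|_\B,\ C_2\sup_{u\le s<v}|a(s)-b|\Big\}.
\]
\item[(D3)] There is $C_5\ge0$ such that $|\rho(s,\psi,\e)-\rho(u,\psi,\e)|\le\e C_5$ for all $\psi$ and $\e$, whenever $s$ and $u$ lie in the same interval $I_i$.
\end{itemize}

By \eqref{basic}, the pointwise conditions \eqref{pointwise} imply (D2). With $C_5=0$, condition (D3) says that $\rho(\cdot,\psi,\e)$ is constant on each period. This is the situation in which periodicity does justify \cite[(4.10)]{MOR}.

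For a solution $x=x^\e$ of \eqref{orig}, put $r(s)=\rho(s,x_s,\e)$ and define the \emph{residual}
\[
R_\e(t)=\int_0^tf(s,x_{r(s)})\dd h(s)-\int_0^tf_0(x_{r(s)})\dd s,\qquad
\|R_\e\|_\infty=\sup_{0\le t\le L/\e}\|R_\e(t)\|.
\]
We also put
\[
\lambda=\frac{\alpha\kappa}{T}(C+C_2C_4),\qquad\beta=M\alpha\Big(\e_0+\frac LT\Big).
\]

\begin{theorem}\label{thm}
Assume {\rm(A1)--(A3)}, {\rm(C1)--(C7)}, {\rm(C9)} and {\rm(D1)}. For each $\e\in(0,\e_0]$, let $x^\e$ and $y^\e$ be solutions of \eqref{orig} and \eqref{aver} on $(-\infty,L/\e]$.
\begin{itemize}
\item[\rm(i)] Estimate \eqref{goal} holds for some $J$ if and only if $\sup_{0<\e\le\e_0}\|R_\e\|_\infty<\infty$.
\item[\rm(ii)] If {\rm(C8)}, {\rm(D2)} and {\rm(D3)} also hold, then \eqref{goal} holds with
\[
J=e^{\lambda L}\big(\beta+2M\alpha+\alpha C_2L(C_3+C_5/T)\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\e$ and omit it from $x^\e$ and $y^\e$. Taking $[u,v]=[0,T]$ in \eqref{basic}, (C4) and (C6), we get $\|f_0\|\le M\alpha/T$ and
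\begin{equation}\label{f0}
\|f_0(\psi)-f_0(\eta)\|\le\frac{\alpha C}{T}\|\psi-\eta\|_\B,\qquad
\|f_0(x_a)-f_0(x_b)\|\le\frac{\alpha C_2}{T}|a-b|.
\end{equation}
In particular, $f_0(x_{r(s)})$ is a Lipschitz function of the regulated function $r$, so $R_\e$ is well defined. Since $h$ is nondecreasing, (C3) gives
\begin{equation}\label{hgrowth}
h(v)-h(u)\le\alpha\big(1+(v-u)/T\big),\qquad0\le u\le v.
\end{equation}
Let $\Delta(t)=\sup_{u\le t}\|x(u)-y(u)\|$. This function is bounded and nondecreasing.

\medskip
\noindent\textbf{Statement 1:} We have
\begin{equation}\label{twosided}
\Delta(L/\e)\le\e e^{\lambda L}\big(\|R_\e\|_\infty+\beta\big),\qquad
\e\|R_\e\|_\infty\le(1+\lambda L)\Delta(L/\e)+\e\beta.
\end{equation}
To see this, put $q(s)=\rho(s,y_s,\e)$ and subtract \eqref{aver} from \eqref{orig}:
\begin{equation}\label{diff}
x(t)-y(t)=\e R_\e(t)+\e\int_0^t\big[f_0(x_{r(s)})-f_0(y_{q(s)})\big]\dd s
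+\e^2\int_0^tg(s,x_{r(s)},\e)\dd h(s).
\end{equation}
By \eqref{hgrowth}, the last term has norm at most $\e\beta$. Since $x_0=y_0$, (A2) and (D1) give $\|x_a-y_a\|_\B\le\kappa\Delta(s)$ for $0\le a\le s$. Hence \eqref{f0}, (C9) and $q(s)\le s$ yield
\begin{equation}\label{lip}
\|f_0(x_{r(s)})-f_0(y_{q(s)})\|
\le\frac\alpha T\Big(C_2|r(s)-q(s)|+C\|x_{q(s)}-y_{q(s)}\|_\B\Big)\le\lambda\Delta(s).
\end{equation}
Thus $\Delta(t)\le\e(\|R_\e\|_\infty+\beta)+\e\lambda\int_0^t\Delta(s)\dd s$, and Gronwall's inequality gives the first bound in \eqref{twosided}. Solving \eqref{diff} for $\e R_\e(t)$ gives the second. This proves (i).

\medskip
\noindent\textbf{Statement 2:} Let $p=\lfloor L/(\e T)\rfloor$ and write $\osc_iF=\sup_{s,u\in I_i}\|F(s)-F(u)\|$. If (D2) holds, then
\begin{equation}\label{resid}
\|R_\e\|_\infty\le2M\alpha+\alpha\sum_{i=0}^{p-1}\min\big\{C\osc_ix_{r(\cdot)},\ C_2\osc_ir\big\}.
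\end{equation}
By (C2) and (C3), $f_0(\psi)=\frac1T\int_{iT}^{(i+1)T}f(s,\psi)\dd h(s)$ for every fixed $\psi$. Taking $\psi=x_{r(u)}$ and integrating in $u$, we obtain
\[
R_\e((i+1)T)-R_\e(iT)=\frac1T\int_{iT}^{(i+1)T}\left(\int_{iT}^{(i+1)T}\big[f(s,x_{r(s)})-f(s,x_{r(u)})\big]\dd h(s)\right)\mathrm{d}u.
\]
No change in the order of integration is involved. For $u\in I_i$, (D2) bounds the inner integral by $\alpha$ times the $i$th minimum in \eqref{resid}, so the same bound holds for its mean over $u$. Every interval $[0,t]\subset[0,L/\e]$ consists of at most $p$ whole periods and a piece of length less than $T$. That piece contributes at most $M\alpha$ to each of the two integrals defining $R_\e$. This proves \eqref{resid}.

\medskip
Finally, (C8) and (D3) give $\osc_ir\le\e(C_3T+C_5)$. Since $p\e\le L/T$, we find $\|R_\e\|_\infty\le2M\alpha+\alpha C_2L(C_3+C_5/T)$, and (ii) follows from \eqref{twosided}.
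\end{proof}

\begin{remark}
Neither (D1) nor (D3) can be deleted from part (ii). Example~\ref{ex2} satisfies all of its hypotheses except (D1), and Example~\ref{ex1} satisfies all except (D3).
\end{remark}

\begin{remark}
Conditions (C8) and (D3) were used only to bound $\osc_ir$. They may therefore be replaced by the single condition $|\rho(a,z_a,\e)-\rho(b,z_b,\e)|\le\e C_3|a-b|$, which is (C8) with the time variable moving as well. In that case (ii) holds with $C_5=0$.
\end{remark}

\section{Application to bounded delays and monotone delayed times}\label{appl}

Condition (D3) is restrictive: it excludes even $\rho(t,\psi,\e)=t$. We can treat such delays by using the other entry of the minimum in \eqref{resid}, and (C8) is then not needed. Example~\ref{ex3} shows that something must be assumed about the initial history. Let $\bar\phi$ be the extension of $\phi$ by the constant $\phi(0)$ on $[0,\infty)$, and consider the following alternatives.

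\begin{itemize}
\item[(E1)] There is $d\ge0$ with $t-\rho(t,\psi,\e)\le d$ for all $t,\psi,\e$. Moreover, $\|\bar\phi_a-\bar\phi_b\|_\B\le m(b)$ for $a\ge b\ge0$, where $m\colon[0,\infty)\to[0,\infty)$ is nonincreasing and integrable.
\item[(E2)] The function $t\mapsto\rho(t,z_t,\e)$ is nondecreasing for every path $z$ and every $\e$. Moreover, the curve $a\mapsto\bar\phi_a\in\B$ has finite variation $V$ on $[0,\infty)$.
\end{itemize}

The monotonicity in (E2) also appears in the existence theory of \cite{MOR}, as part of condition (B5) there.

\begin{lemma}\label{shift}
Assume {\rm(A2)}, {\rm(C3)} and {\rm(D1)}, and put $c=\kappa M\alpha(1+\e_0)$. If $x$ solves \eqref{orig} on $(-\infty,L/\e]$ and $0\le b\le a\le L/\e$, then
\[
\|x_a-x_b\|_\B\le\|\bar\phi_a-\bar\phi_b\|_\B+\e c\big(1+(a-b)/T\big).
\]
\end{lemma}

\begin{proof}
Let $\xi=x-\bar\phi$ and $\zeta(t)=\xi(t)-\xi(t-a+b)$. Then $\zeta$ is regulated, $\zeta_0=0$ and $x_a-x_b=\bar\phi_a-\bar\phi_b+\zeta_a$. For $0\le t\le a$ we have $\zeta(t)=x(t)-x((t-a+b)^+)$. By \eqref{orig} and \eqref{hgrowth}, this has norm at most $\e(1+\e_0)M\alpha(1+(a-b)/T)$. It remains to apply (A2) to $\zeta$.
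\end{proof}

\begin{theorem}\label{thm2}
Assume {\rm(A1)--(A3)}, {\rm(C1)--(C7)}, {\rm(C9)}, {\rm(D1)}, {\rm(D2)} and either {\rm(E1)} or {\rm(E2)}. For each $\e\in(0,\e_0]$, let $x^\e$ and $y^\e$ be solutions of \eqref{orig} and \eqref{aver} on $(-\infty,L/\e]$. Then \eqref{goal} holds for some $J$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm}(i) and \eqref{resid}, it is enough to bound $\Sigma=\sum_{i=0}^{p-1}\|x^\e_{a_i}-x^\e_{b_i}\|_\B$ independently of $\e$ and of the choice of points $b_i\le a_i$ in $r(I_i)$. Recall that $p\e\le L/T$.

Under (E1) we have $b_i\ge(iT-d)^+$ and $a_i-b_i\le T+d$. Lemma~\ref{shift} gives
\[
\Sigma\le\sum_{i=0}^\infty m\big((iT-d)^+\big)+\frac{cL}{T}\Big(2+\frac dT\Big),
\]
and the series converges by the integral test.

Under (E2) the intervals $[b_i,a_i]$ lie in $[0,L/\e]$ and satisfy $a_i\le b_{i+1}$. Lemma~\ref{shift} gives $\Sigma\le V+2cL/T$.
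\end{proof}

\begin{example}
A constant $\phi$ meets the requirements on the history in both (E1) and (E2). In $\B_\gamma$ with $\gamma>0$, we have $\kappa=1$, and the distance from $\bar\phi_a$ to the constant function $\phi(0)$ is at most $2e^{-\gamma a}\|\phi\|_\gamma$. We may then take $m(b)=4e^{-\gamma b}\|\phi\|_\gamma$. In these spaces, therefore, the original hypotheses and (D2) imply \eqref{goal} for every initial history and every bounded delay.
\end{example}

\begin{remark}
Examples~\ref{ex1}, \ref{ex2} and~\ref{ex3} show, respectively, that the added condition on $\rho$, condition (D1) and the condition on $\phi$ cannot be deleted from Theorem~\ref{thm2}. Neither can (D2). Take $n=1$, $\B=\B_0$, $\phi=0$, $g=0$, $T=1$ and $h(t)=\rho(t)=t$. Let $f(s,\psi)=1$ if $s+\inf\{\theta:\psi(\theta)\ne0\}$ is an integer, and let $f(s,\psi)=0$ otherwise. For fixed $\psi$, the function $f(\cdot,\psi)$ vanishes outside a countable set. Hence (C1)--(C9) hold as listed in Section~\ref{setting}, $f_0=0$ and $y^\e=0$. Yet $x^\e(t)=\e t^+$ solves \eqref{orig}.
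\end{remark}

\section{Conclusions}

The hypotheses of \cite[Theorem 4.1]{MOR} do not imply the averaging estimate. The delay or the initial history may resonate with the period, and the phase space may amplify small errors. When $k_3$ is bounded, the estimate is equivalent to a bound on the residual. Under (D2), one identity controls the residual by the oscillation of the delayed state over each period. This gives the estimate under (C8) and (D3), under (E1), and under (E2). All of these results concern times up to $L/\e$, and we make no claim about the application to extremum seeking in \cite{MOR}.

\end{document}
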